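\documentclass[a4paper,11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Ex}{\mathbb E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\one}{\mathbf 1}
\newcommand{\ba}{\mathbf a}
\newcommand{\be}{\mathbf e}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\ver}{\operatorname{ver}}
\newcommand{\vol}{\operatorname{vol}}

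\title[Certificates in finite copula interpolation]
{The size of infeasibility certificates in finite copula interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
If exact or interval-valued data at $n$ points are compatible with a
quasi-copula but not with a copula, then some formal combination of grid
cells violates the criterion of Omladi\v{c} and Stopar. We show that, in
every fixed dimension $d\geq2$, the cell multiplicities needed in the worst
case are $(\log n)^{\Theta(n)}$. The lower bound holds for exact bivariate
data whose entries have $O(\log n)$ digits, and it still holds for the total
multiplicity when arbitrary rectangles may replace the cells. We also show
that, for fixed $d$, the sign-polytope test of Omladi\v{c}, Vuk, and Zalar
can be restricted to $(\log n)^{O(n)}$ of its vertices. For $d\geq3$ this is
optimal up to the constant in the exponent: there are configurations for
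which every family of cell combinations that decides feasibility has
$(\log n)^{\Omega(n)}$ members. For $d=2$ we obtain only an exponential
lower bound on the size of such families.
\end{abstract}

\maketitle

\section{Introduction}

Let $E\subseteq[0,1]^d$ consist of $n$ points, and let
$A,B\colon E\to[0,1]$ satisfy $A\leq B$. These data are \emph{feasible} if
some $d$-copula $C$ satisfies
\begin{equation}\label{eq:problem}
 A(\bx)\leq C(\bx)\leq B(\bx),\qquad \bx\in E,
\end{equation}
and \emph{compatible} if some quasi-copula does. They are \emph{exact} if
$A=B$.

Compatibility can be checked on pairs of points, but it does not imply
feasibility. In dimension three, exact data at three points may already be
compatible and infeasible \cite{DeBaets}. Omladi\v{c} and Stopar
\cite{OS20,OS22} characterized the existence of a copula between two
quasi-copulas by inequalities $L(R)\geq0$, one for each formal combination
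$R$ of boxes with nonnegative integer multiplicities. Omladi\v{c}, Vuk, and
Zalar \cite{OVZ} applied this criterion to \eqref{eq:problem}, using the
cells of the grid generated by $E$. They interpreted a combination with
$L(R)<0$ as a Farkas certificate and proved that finitely many combinations,
the vertices of certain sign polytopes, suffice. For a grid with $3\times3$
cells they found $159$ vertices, none of which needs a multiplicity greater
than $2$. In their concluding section they proposed to exploit the
redundancy of this test and to generate only the relevant certificates.

We determine how much such a reduction can achieve. Two quantities measure
it. Let $\mu_d(n)$ be the least integer such that all compatible, infeasible
data on at most $n$ points have a certificate in which no cell occurs more
than $\mu_d(n)$ times. Let $\tau_d(n)$ be the least integer such that, for
every $E$ with at most $n$ points, some family of at most $\tau_d(n)$ cell
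combinations decides the feasibility of all compatible data on $E$. We prove
that there are an absolute constant $c>0$ and constants $c'_d$ such that,
for all sufficiently large $n$,
\begin{align}
 (\log n)^{cn}&\leq\mu_d(n)\leq(\log n)^{c'_dn},&&d\geq2,\label{eq:main-mu}\\
 (\log n)^{cn}&\leq\tau_d(n)\leq(\log n)^{c'_dn},&&d\geq3.\label{eq:main-tau}
\end{align}
Both upper bounds are achieved, for every $d\geq2$, by one subfamily of the
sign-polytope vertices (Theorem~\ref{thm:upper}). The lower bounds
(Theorems~\ref{thm:multiplicity} and~\ref{thm:tests}) use exact data only.
We know of no earlier lower bound for $\mu_d(n)$ or $\tau_d(n)$ that grows
with $n$.

The data behind \eqref{eq:main-mu} are bivariate, and their coordinates and
values have a common denominator of size $O(n^4)$. Every integer linear
inequality that separates them from the copulas has a coefficient of
absolute value at least $(\log n)^{cn}$. Consequently, the total
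multiplicity of a certificate remains this large if one refines the grid or
admits arbitrary rectangles. Up to a factor $2^k$, the same bound holds for
the criterion for $k$-increasing quasi-copulas in \cite{OVZ}.

The closest results concern general $0/1$-polytopes in $\R^n$. Their facet
coefficients can be as large as $n^{\Theta(n)}$ \cite{AlonVu}, and so can
their number of facets \cite{BaranyPor}; see
\cite{CastilloFerroni,Friedland} for recent improvements of the latter
bound. These constructions use unrestricted $0/1$-vectors. The vectors that
occur in copula interpolation record incidences between points and boxes,
and Theorem~\ref{thm:upper} excludes this rate in fixed dimension. Encodings
of linear equations by repeated doubling, as in the universality theorem of
De Loera and Onn \cite{DeLoeraOnn}, gain a bounded factor per constraint and
so produce only exponential growth.

To exceed exponential growth, we perform $\Theta(n)$ multiplications by an
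integer of order $\log n/\log\log n$ simultaneously, with $O(n)$ rectangles
in total, and then connect them in a chain. The construction rests on the
digit-reversal point set, which is a standard tool in lower bounds for range
searching; see, for example, \cite{Patrascu}. The order $n\log\log n$ also
appears in Chazelle's spectral lower bound for off-line range searching
\cite{Chazelle}, which shows that point--rectangle incidence matrices can
have many large singular values. This alone does not force large
certificates, since the large minors of such a matrix may have a large
common divisor. The lower bound in \eqref{eq:main-tau} combines the same
point set with a Gaussian count of faces.

\subsection*{Organization of the paper}

Section~\ref{sec:prelim} recalls the criterion, and Section~\ref{sec:upper}
proves the upper bounds. Section~\ref{sec:boxes} converts prescribed masses
of boxes into compatible interpolation data. The lower bounds in
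\eqref{eq:main-mu} and \eqref{eq:main-tau} are proved in
Sections~\ref{sec:multiplicity} and~\ref{sec:tests}, respectively.

\section{Preliminaries}\label{sec:prelim}

Throughout, $d\geq2$, $[r]=\{1,\ldots,r\}$, and $\log$ is the natural
logarithm. Vectors are compared coordinatewise. Boxes are axis-parallel and,
unless called open, compact. A rectangle is a box in the plane.

\subsection{Envelopes and the canonical grid}

Write
\[
 W_d(\bu)=\max\Bigl\{0,\sum_\ell u_\ell-d+1\Bigr\},\quad
 M_d(\bu)=\min_\ell u_\ell,\quad
 d_+(\bu,\bv)=\sum_\ell\max\{u_\ell-v_\ell,0\}.
\]
The envelopes of the data $A,B$ are
\begin{align*}
 \underline Q(\bu)&=\max\Bigl\{W_d(\bu),\
   \max_{\bx\in E}\bigl[A(\bx)-d_+(\bx,\bu)\bigr]\Bigr\},\\
 \overline Q(\bu)&=\min\Bigl\{M_d(\bu),\
   \min_{\bx\in E}\bigl[B(\bx)+d_+(\bu,\bx)\bigr]\Bigr\}.
\end{align*}
The grid $\cD_E$ is the product of $d$ sets, the $\ell$-th of which consists
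of $0$, $1$, and the $\ell$-th coordinates of the points of $E$. Its
elements are called nodes, and its elementary boxes are called cells. A
function on $\cD_E$ with the boundary values of a copula and nonnegative
cell volumes extends to a copula: one spreads each volume uniformly over its
cell.

\subsection{Certificates and test families}

Let $K$ be a box with $k\geq1$ nondegenerate sides. For $\bz\in\ver(K)$, put
$m_K(\bz)=(-1)^j$, where $j$ counts the nondegenerate sides at whose lower
end $\bz$ lies, and put $m_K=0$ elsewhere. The volume of $K$ under a
function $F$ is $V_F(K)=\sum_{\bz}m_K(\bz)F(\bz)$. It is nonnegative if $F$
is a copula. For a formal combination $R=\bigsqcup_i\lambda_iK_i$ of such
boxes in $[0,1]^d$, with nonnegative integers $\lambda_i$, set
$|R|=\sum_i\lambda_i$, $m_R=\sum_i\lambda_im_{K_i}$, and
\[
 L(R)=\sum_{m_R(\bz)>0}m_R(\bz)\,\overline Q(\bz)
     +\sum_{m_R(\bz)<0}m_R(\bz)\,\underline Q(\bz).
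\]
We call $R$ a \emph{certificate} if $L(R)<0$. The set of formal combinations
of cells of $\cD_E$ is denoted by $\cR_E$.

\begin{theorem}[{\cite[Proposition~3.2 and Theorem~4.4]{OVZ}}]\label{thm:OVZ}
The data are compatible if and only if $A\leq M_d$ and $W_d\leq B$ on $E$
and $A(\bx)-B(\bx')\leq d_+(\bx,\bx')$ for all $\bx,\bx'\in E$. In that
case:
\begin{enumerate}
\item the envelopes are quasi-copulas with $\underline Q\leq\overline Q$,
and a quasi-copula satisfies \eqref{eq:problem} if and only if it lies
between them;
\item the data are feasible if and only if $\cR_E$ contains no certificate.
\end{enumerate}
\end{theorem}

In particular, compatible data satisfy
$A\leq\underline Q\leq\overline Q\leq B$ on $E$.

A \emph{test family} for $E$ is a finite set $\cT\subseteq\cR_E$ that
contains a certificate for each choice of compatible, infeasible data on
$E$. For real cell weights $\lambda$, define $m_\lambda$ by the same formula
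as $m_R$. A \emph{sign polytope} is the part of the simplex
$\{\lambda\geq0:\sum_i\lambda_i=1\}$ on which each $m_\lambda(\bz)$,
$\bz\in\cD_E$, has a prescribed weak sign. By \cite[Theorem~4.4]{OVZ}, the
vertices of the sign polytopes, scaled to be integral, form a test family.

\begin{lemma}[Raising the dimension]\label{lem:monotone}
The numbers $\mu_d(n)$ and $\tau_d(n)$ are nondecreasing in $d$.
\end{lemma}

\begin{proof}
Move the data from $\bx$ to $(\bx,1)$. Compatibility and feasibility do not
change. The new cells are the products of the old cells with $[0,1]$. For
compatible data, the new envelopes vanish at $(\bz,0)$, and at $(\bz,1)$
they equal the old envelopes at $\bz$. Hence corresponding cell combinations
have the same value of $L$.
\end{proof}

\section{A reduced vertex test}\label{sec:upper}

Both upper bounds follow from one volume estimate. Bounding the number of
facets of a $0/1$-polytope through its volume is an idea of B\'ar\'any; see
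\cite[Section~2]{Ziegler}. The estimate itself uses a splitting into a
low-rank part and a sparse part, as in the theory of matrix rigidity.

For a finite set $F\subseteq[0,1]^d$, let $\Pi_F\subseteq\R^F$ be the convex
hull of $0$ and the vectors
\[
 \ba(\bu)=\bigl(\one[\bu\leq\bx]\bigr)_{\bx\in F},\qquad\bu\in[0,1]^d.
\]

\begin{lemma}[Volume estimate]\label{lem:volume}
If $|F|=r\geq1$ and $h=\lceil\log_2(r+1)\rceil$, then
\[
 r!\,\vol(\Pi_F)\leq\bigl(8h^{2d+1}\bigr)^r.
\]
\end{lemma}

\begin{proof}
Replace each value $t$ of the $\ell$-th coordinate by
$1+\#\{\bx\in F:x_\ell<t\}$. This preserves the relation $\bu\leq\bx$ for
$\bx\in F$, and it maps $F$ into $[2^h-1]^d$ and the cube into $[2^h]^d$.
Call a product of sets $\{i2^j+1,\ldots,(i+1)2^j\}$ with $0\leq j<h$ a
dyadic box, and put $s=h^d$. Every point lies in exactly $s$ dyadic boxes.
For each $\bx\in F$, partition $\{\bu:\bu\leq\bx\}$ into at most $s$ dyadic
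boxes. Let $\bv_D\in\{0,1\}^F$ indicate the partitions that use the dyadic
box $D$. Then
\[
 \ba(\bu)=\sum_{D\ni\bu}\bv_D,\qquad\sum_D\|\bv_D\|_1\leq rs.
\]
Thus each point of $\Pi_F$ has the form $\sum_Dt_D\bv_D$ with
$0\leq t_D\leq1$ and $\sum_Dt_D\leq s$.

Call $D$ heavy if $\|\bv_D\|_1>sh$. There are at most $r/h$ heavy boxes. The
other boxes contribute a vector of $\ell^1$-norm at most $s^2h$. Rounding
the heavy coefficients down to multiples of $1/r$ causes an $\ell^1$-error
of at most $s$ and has at most $(r+1)^{r/h}\leq2^r$ outcomes. Hence $\Pi_F$
is covered by $2^r$ translates of the $\ell^1$-ball of radius $2s^2h$, whose
volume is $(4s^2h)^r/r!$.
\end{proof}

\begin{theorem}[Reduced vertex test]\label{thm:upper}
Let $E\subseteq[0,1]^d$ have at most $n$ points, and put
\[
 \nu=(d+1)n+1,\qquad
 \Upsilon=\bigl(8\lceil\log_2(\nu+1)\rceil^{2d+1}\bigr)^\nu.
\]
Then $E$ has a test family with at most $2^\nu(\nu+1)\Upsilon$ members. Each
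member is a positive multiple of a sign-polytope vertex and has all
multiplicities at most $\nu\Upsilon$. In particular, for fixed $d\geq2$,
both $\mu_d(n)$ and $\tau_d(n)$ are at most $(\log n)^{O(n)}$.
\end{theorem}

\begin{proof}
Let $F$ consist of the nodes with positive coordinates that belong to $E$ or
have the form $(1,\ldots,1,t,1,\ldots,1)$. Then $|F|\leq\nu$. Let
$\ba_i\in\{0,1\}^F$ be the value of $\ba(\bu)$ in the interior of the $i$-th
cell. Every $\ba(\bu)$ is one of these vectors. They span $\R^F$, because
the cells with upper vertex in $F$ give a unitriangular matrix. Intersect
the cone $\{\alpha\in\R^F:\alpha\cdot\ba_i\geq0\text{ for all }i\}$ with
each closed orthant, and let $\mathcal A$ be the set of primitive integer
generators of all extreme rays so obtained. For $\alpha\in\mathcal A$, let
$R_\alpha\in\cR_E$ have multiplicities $\lambda_i=\alpha\cdot\ba_i$.

If a function $g$ on $\cD_E$ vanishes at the nodes with a zero coordinate,
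then $g(\bx)$ is the sum of the $g$-volumes of the cells below $\bx$. Hence
$\sum_{\bz}m_{R_\alpha}(\bz)g(\bz)=\sum_{\bx\in F}\alpha(\bx)g(\bx)$. So
$m_{R_\alpha}$ equals $\alpha$ on $F$ and vanishes at the other nodes with
positive coordinates. For compatible data this gives
\begin{equation}\label{eq:support}
 L(R_\alpha)=\max_{\bv\in I}\alpha\cdot\bv,\qquad
 I=\prod_{\bx\in F}\bigl[\underline Q(\bx),\overline Q(\bx)\bigr].
\end{equation}
If $\sum_ip_i\ba_i\in I$ with $p_i\geq0$, then the cell masses $p_i$ define
a copula satisfying \eqref{eq:problem}. For infeasible data, $I$ is
therefore disjoint from the cone generated by the $\ba_i$. By separation,
some $\alpha$ with $\alpha\cdot\ba_i\geq0$ for all $i$ makes the maximum in
\eqref{eq:support} negative. This maximum is linear in $\alpha$ on each
orthant, so we may take $\alpha\in\mathcal A$. Thus the $R_\alpha$ form a
test family.

Let $\alpha\in\mathcal A$ have support $F'$, with $|F'|=r$. By extremality,
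the vectors $\ba_i|_{F'}$ orthogonal to $\alpha$ span a hyperplane of
$\R^{F'}$. So $\alpha$ is the primitive inner normal of a facet of the
$r$-dimensional lattice polytope $\Pi_{F'}$. By Lemma~\ref{lem:volume}, a
lattice triangulation of $\Pi_{F'}$ has at most $\Upsilon$ maximal
simplices, and therefore $\Pi_{F'}$ has at most $(r+1)\Upsilon$ facets.
Summing over $F'$ bounds $|\mathcal A|$. If $r=1$, the nonzero entry of
$\alpha$ is $1$. Otherwise Cramer's rule bounds $|\alpha(\bx)|$ by the
absolute determinant of $r-1$ vectors $\ba_i|_{F'\setminus\{\bx\}}$, which
is at most $(r-1)!\vol(\Pi_{F'\setminus\{\bx\}})\leq\Upsilon$. Hence
$\lambda_i\leq\nu\Upsilon$.

Finally, let $\lambda'$ satisfy each of the equations $\lambda'_i=0$ and
$m_{\lambda'}(\bz)=0$ that $\lambda$ satisfies. On the nodes with positive
coordinates, $m_{\lambda'}$ is a vector $\alpha'$ supported in $F'$. Pairing
it with the distribution function of a unit mass in the $i$-th cell gives
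$\lambda'_i=\alpha'\cdot\ba_i$. So $\alpha'$ is orthogonal to the hyperplane
above, and $\lambda'$ is a multiple of $\lambda$. Since $\lambda\neq0$, its
normalization is a vertex of every sign polytope that contains it.
\end{proof}

\section{Masses of boxes as interpolation data}\label{sec:boxes}

The lower bounds are easier to construct if one prescribes masses of boxes
and ignores the margins. We show here that such data can be turned into
compatible exact data, and that the mass can be confined to a chosen finite
set.

\subsection{Generic families}

A family of nondegenerate boxes $K_1,\ldots,K_s\subseteq\R^d$ is
\emph{generic} if, in each coordinate, its $2s$ endpoints are distinct. Its
\emph{mass cone} $\Gamma\subseteq\R^s$ is generated by the incidence vectors
$(\one[\bu\in K_i])_{i=1}^s$ of the points $\bu$ that avoid these endpoints
in every coordinate. Increasing bijections of the axes do not change
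$\Gamma$. We may therefore assume that the endpoints in each coordinate are
\[
 \tfrac13+j\delta,\quad0\leq j\leq2s-1,\qquad\text{where}\quad
 \delta=\frac1{3(2s-1)}.
\]
Let $E$ be the set of the $2^ds$ vertices of the boxes. A cell of $\cD_E$ is
\emph{inner} if it lies in $[\frac13,\frac23]^d$, and \emph{outer}
otherwise.

Let $\phi=1$ on $[\frac13,\frac23]$ and $\phi=-\frac12$ on the rest of
$[0,1]$. Since $\int\phi=0$, the function $1-\prod_\ell\phi(u_\ell)$ is the
density of a copula $C_*$. Put
\[
 \kappa=\frac{\delta^d}2,\qquad\eta=\frac{\kappa}{4^ds}.
\]
Under $C_*$, inner cells have mass $0$ and outer cells have mass at least
$\kappa$. For $\by\in\R^s$, define exact data $q^{\by}$ on $E$ by adding
$y_i$ to the value of $C_*$ at the upper vertex of $K_i$ and keeping the
values of $C_*$ at all other vertices.

\begin{proposition}[Transfer to copulas]\label{prop:transfer}
If $\|\by\|_\infty\leq\eta$, then $q^{\by}$ is compatible, and it is
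feasible if and only if $\by\in\Gamma$. Moreover, every test family for $E$
has at least as many members as $\Gamma$ has facets.
\end{proposition}

\begin{proof}
\emph{Compatibility.}
Call a node \emph{free} if all its coordinates are positive and at least two
are less than $1$. The points of $E$ are free. We claim that distinct free
nodes $\bz,\bz'$ satisfy
\begin{equation}\label{eq:slack}
 W_d(\bz)+\kappa\leq C_*(\bz)\leq M_d(\bz)-\kappa,\qquad
 C_*(\bz)-C_*(\bz')\leq d_+(\bz,\bz')-\kappa.
\end{equation}
This amounts to saying that each of the functions
\begin{gather*}
 \one[\bu\leq\bz],\qquad
 \one[\bu\leq\bz]-1+\sum_\ell\one[u_\ell>z_\ell],\qquad
 \one[u_j\leq z_j]-\one[\bu\leq\bz],\\
 \sum_\ell\one[z'_\ell<u_\ell\leq z_\ell]-\one[\bu\leq\bz]+\one[\bu\leq\bz']
\end{gather*}
has $C_*$-integral at least $\kappa$. They are nonnegative, integer-valued,
and constant on open cells, so it suffices to find an outer cell on which
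each is positive. For the first, take all coordinates near $0$. For the
second, take all near $1$. For the third, take $u_j$ near $0$ and the others
near $1$. For the fourth, choose $\ell$ with $z_\ell\neq z'_\ell$ and put
$u_\ell$ between these two numbers; take the other coordinates near $0$ if
$z_\ell<z'_\ell$, and near $1$ otherwise. This proves \eqref{eq:slack}.
Since $2\eta\leq\kappa$, the data $q^{\by}$ are compatible by
Theorem~\ref{thm:OVZ}.

\emph{Feasibility.}
If a copula $C$ interpolates $q^{\by}$, then $V_C(K_i)=y_i$. Splitting the
boxes into cells shows that $\by\in\Gamma$.

Conversely, let $\by\in\Gamma$. There is a measure on $\bigcup_iK_i$,
uniform on each cell, that gives $K_i$ mass $y_i$. Its distribution function
$G$ satisfies $0\leq G\leq s\eta$. Let $\bx^i$ be the lower vertex of $K_i$.
For $\bz\in\ver(K_i)$ and $J\subseteq[d]$, obtain $\bz^J$ from $\bz$ by
replacing the coordinates in $J$ with those of $\bx^i$, and put
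\[
 G_\ell(\bz)=\sum_{J\neq\varnothing,\ \min J=\ell}(-1)^{|J|}G(\bz^J).
\]
By genericity, any one coordinate of $\bz$ determines $i$. Hence
$G_\ell(\bz)$ depends only on the coordinates of $\bz$ other than the
$\ell$-th. Extend $G_\ell$ to a function on $\cD_E$ that does not depend on
the $\ell$-th coordinate, using the value $0$ wherever this leaves it
undetermined. Define $\Delta=G+\sum_\ell G_\ell$ at the nodes in
$[\frac13,\frac23]^d$, and $\Delta=0$ at the remaining nodes.

By inclusion--exclusion, the value of $\Delta$ at $\bz\in\ver(K_i)$ is the
mass of $[\bx^i,\bz]$. This is $y_i$ at the upper vertex and $0$ at the
others, so $C_*+\Delta=q^{\by}$ on $E$. On inner cells,
$V_\Delta=V_G\geq0$. Since $|\Delta|\leq2^ds\eta$, we have
$|V_\Delta|\leq4^ds\eta=\kappa$ on outer cells. Thus $C_*+\Delta$ has
nonnegative cell volumes and the boundary values of $C_*$, and it extends to
an interpolating copula.

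\emph{Test families.}
Write $L^{\by}$ for the functional $L$ of the data $q^{\by}$. For $\by=0$,
the copula $C_*$ lies between the envelopes, and by \eqref{eq:slack} it
differs from both by at least $\kappa$ at each free node outside $E$. Hence
\[
 L^0(R)\geq\kappa\sum_{\bz\text{ free},\ \bz\notin E}|m_R(\bz)|,
 \qquad R\in\cR_E.
\]
If $L^0(R)>0$, then $L^{\by}(R)>0$ for all $\by$ near $0$, by continuity. If
$L^0(R)=0$, then $m_R$ is supported on $E$ and the nodes that are not free.
For $\|\by\|_\infty\leq\eta$, both envelopes equal $q^{\by}$ on the former
set and $C_*$ on the latter, so $L^{\by}(R)$ is a linear form in $\by$. A
test family $\cT$ therefore describes $\Gamma$ near $0$, and hence
everywhere, by at most $|\cT|$ homogeneous linear inequalities.
\end{proof}

\subsection{Confining the mass}

For a function $w$ on a finite set $Z$, write $w(K)=\sum_{p\in Z\cap K}w(p)$.

\begin{lemma}[Selection of the support]\label{lem:selection}
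Let $Z\subseteq\R^d$ be finite, and suppose that its complement is a union
of $t$ nonempty open boxes, possibly unbounded. Let $K_1,\ldots,K_s$ be
boxes, possibly degenerate. Then there is a generic family of $s+t$ boxes
whose mass cone $\Gamma$ satisfies
\[
 \{\by\in\R^s:(\by,0)\in\Gamma\}
 =\bigl\{(w(K_i))_{i=1}^s:w\in\R_{\geq0}^Z\bigr\}.
\]
For $d=2$ there is always such a cover with $t\leq3|Z|+1$.
\end{lemma}

\begin{proof}
Enlarge the $K_i$ slightly, so that they form a generic family, contain the
same points of $Z$ as before, and contain these in their interiors. Choose
an open set $\Omega\supseteq Z$ in which every point has the same incidence
vector as some point of $Z$. The compact set $\bigcup_iK_i\setminus\Omega$
is covered by the $t$ open boxes, and hence by $t$ compact boxes, one inside
each. Enlarge these within the open boxes until all $s+t$ boxes form a
generic family.

The section of $\Gamma$ in the statement is generated by the incidence
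vectors of points that avoid the last $t$ boxes. Such a point lies in
$\Omega$ or in none of the $K_i$. Conversely, all points sufficiently close
to $Z$ avoid the last $t$ boxes. This proves the identity.

In the plane, the vertical lines through $Z$ leave at most $|Z|+1$ open
strips, and $Z$ cuts these lines into at most $2|Z|$ open intervals. Each
interval can be widened to an open box that misses $Z$.
\end{proof}

\section{Certificates with large multiplicities}\label{sec:multiplicity}

We construct a small system of equations on rectangle sums whose solution is
unique up to scaling and has entries of very different sizes. Rounding one
very small entry to zero then gives data that are infeasible but extremely
close to feasible data.

\subsection{Planar systems}

A \emph{planar system} consists of a finite set $P\subseteq\R^2$ and a
finite family $\cK$ of rectangles, possibly degenerate. Its \emph{size} is
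$|P|+|\cK|$. Its \emph{solutions} are the vectors $w\in\R^P$ with $w(K)=0$
for all $K\in\cK$. Let $X$ be a finite set of variables. The system
\emph{realizes} a subspace $U\subseteq\R^X$ if $X$ is identified with a
subset of $P$, the \emph{terminals}, and restriction to $X$ is a bijection
from the solutions onto $U$. Variables that are determined by the others may
be dropped from the list of terminals.

\begin{lemma}[Joining systems]\label{lem:join}
Suppose that $U_j\subseteq\R^{X_j}$ is realized with size $s_j$, for
$j\in[r]$, and put $X=\bigcup_jX_j$. Then
$\{u\in\R^X:u|_{X_j}\in U_j\text{ for all }j\}$ is realized with size at
most $4\sum_js_j$. If no two points of the first system share a coordinate,
then its terminals may be kept in place.
\end{lemma}

\begin{proof}
After enlarging the rectangles and moving the points slightly, we may assume
that no two points of one system share a coordinate. Translate the systems,
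except the first, so that all of them lie in squares whose projections to
each axis are pairwise disjoint.

List the terminals of each variable in order of increasing $j$. For
consecutive terminals $p,p'$ in such a list, add the point $p''=(p_1,p'_2)$
and the two segments joining $p''$ to $p$ and to $p'$. The new point lies in
none of the squares. Each old point occurs at most once as $p$ and at most
once as $p'$, so each segment contains no points other than its two ends.
The new equations are therefore $w(p)=-w(p'')=w(p')$. Keep the first
terminal of each variable. The size has grown by at most $3$ for each old
point.
\end{proof}

The equations $u+v=0$ and $u+v+w=0$ are each realized by one rectangle. By
Lemma~\ref{lem:join}, copying, negating, or adding variables therefore costs
a bounded size per operation. The next lemma gives the same cost for long
sums, provided that they come from a planar incidence structure.

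\begin{lemma}[Rectangle sums and their transposes]\label{lem:sums}
Let $P\subseteq\R^2$ be finite, and let $\cK$ be a finite family of
rectangles. The graphs of the linear maps
\[
 (g_p)_{p\in P}\mapsto\Bigl(\sum_{p\in P\cap K}g_p\Bigr)_{K\in\cK},
 \qquad
 (f_K)_{K\in\cK}\mapsto\Bigl(\sum_{K\ni p}f_K\Bigr)_{p\in P}
\]
are realized with size $O(|P|+|\cK|)$.
\end{lemma}

\begin{proof}
Consider first the quadrant sums $\sum_{p\leq\bx_j}w(p)$, $j\in[r]$, over a
finite set of points. Translate these points and the $\bx_j$ into
$(0,\infty)^2$. Add the points $o_j=(-j,j-r-1)$ and the rectangles
$[o_j,\bx_j]$. The only new point in the $j$-th rectangle is $o_j$, so
$-w(o_j)$ is the $j$-th quadrant sum. The size is linear.

Now enlarge the members of $\cK$ slightly, without changing incidences, so
that they form a generic family and no vertex shares a coordinate with a
point of $P$. Then
\[
 \one[p\in K]=\sum_{\bz\in\ver(K)}m_K(\bz)\one[p\leq\bz]
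             =\sum_{\bz\in\ver(K)}m_K(\bz)\one[\bz\leq p].
\]
By the first equality, each output of the first map is a signed sum of four
quadrant sums. By the second, each output of the second map is a quadrant
sum of the variables $m_K(\bz)f_K$, placed at the vertices $\bz$. Apply
Lemma~\ref{lem:join}.
\end{proof}

\subsection{Simultaneous multiplication}

A \emph{line} of the array $[b_1]\times\cdots\times[b_m]$ is a subset
obtained by fixing all coordinates but one. The following is the classical
digit-reversal construction.

\begin{lemma}[Lines as rectangles]\label{lem:lines}
The elements of $[b_1]\times\cdots\times[b_m]$ can be placed in the plane,
with no two sharing a coordinate, so that every line is cut out by a
rectangle.
\end{lemma}

\begin{proof}
Send $x$ to the pair formed by the lexicographic ranks of $(x_1,\ldots,x_m)$
and of $(x_m,\ldots,x_1)$. Fixing $x_1,\ldots,x_{j-1}$ is equivalent to
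confining the first rank to an interval. Fixing $x_{j+1},\ldots,x_m$ is
equivalent to confining the second rank to an interval.
\end{proof}

\begin{proposition}[A chain of multiplications]\label{prop:chain}
Let $b\geq2$ and $r\geq1$ be integers, and put
$J=rb(b-1)^{b-1}\geq rb^b/e$. There is a planar system of size $O(rb^b)$,
with an absolute implied constant, whose solution space is spanned by one
vector. This vector has two nonzero entries with ratio $b^{J-1}$.
\end{proposition}

\begin{proof}
For $x\in[b]^b$, let $x_{-i}\in[b]^{b-1}$ be $x$ without its $i$-th
coordinate. Take arrays of variables $g$ on $[b]^b$ and $f_i,h_i$ on
$[b]^{b-1}$, for $i\in[b]$. Require that all line sums of every $f_i$ vanish
and that
\begin{equation}\label{eq:gadget}
 g(x)=\sum_{i=1}^bf_i(x_{-i}),\qquad h_j(x_{-j})=\sum_{x_j=1}^bg(x).
\end{equation}
Each $f_i$ has $b^{b-1}$ entries and $(b-1)b^{b-2}$ lines. By
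Lemma~\ref{lem:lines}, the conditions on the $f_i$ are realized by $b$
systems of total size at most $2b^b$. The pairs $(i,x_{-i})$ index the $b^b$
lines of $[b]^b$. So the first equation in \eqref{eq:gadget} sums over the
lines through a point, and the second sums over the points of a line. By
Lemmas~\ref{lem:sums} and~\ref{lem:lines}, both are realized with size
$O(b^b)$.

Substitute the first equation into the second. For $i\neq j$, the sum of
$f_i(x_{-i})$ over $x_j$ is a line sum of $f_i$ and vanishes. Hence
\[
 h_j=b\,f_j,\qquad j\in[b].
\]
The arrays with vanishing line sums form a tensor power of the zero-sum
hyperplane in $\R^b$. Thus the entries of $f_i$ indexed by $[b-1]^{b-1}$ can
be chosen freely, and they determine the remaining entries.

Take $r$ disjoint copies of these variables and equations. List all the free
entries as $f^{(1)},\ldots,f^{(J)}$, and let $h^{(1)},\ldots,h^{(J)}$ be the
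corresponding entries of the arrays $h_i$. Add the equations
$f^{(t+1)}=h^{(t)}$ for $1\leq t<J$. They say that $f^{(t+1)}=bf^{(t)}$, so
the solutions are parametrized by $f^{(1)}$, and $f^{(J)}=b^{J-1}f^{(1)}$.
Lemma~\ref{lem:join} gives the planar system.
\end{proof}

\subsection{The lower bound}

\begin{lemma}[From certificates to inequalities]\label{lem:separate}
Let $q$ be compatible exact data on $E\subseteq[0,1]^d$, and let $R$ be a
certificate made of arbitrary boxes with $k$ nondegenerate sides. Then there
is $\alpha\in\Z^E$ with $\|\alpha\|_1\leq2^k|R|$ such that
\begin{equation}\label{eq:separate}
 \sum_{\bx\in E}\alpha(\bx)\bigl(C(\bx)-q(\bx)\bigr)>0
 \qquad\text{for every $d$-copula }C.
\end{equation}
\end{lemma}

\begin{proof}
Let $m_R(\bz)>0$. If $\overline Q(\bz)=M_d(\bz)$, then
$C(\bz)-\overline Q(\bz)\leq0$ for every copula $C$. Otherwise, assign $\bz$
to a point $\bx\in E$ with $\overline Q(\bz)=q(\bx)+d_+(\bz,\bx)$. Then
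$C(\bz)-\overline Q(\bz)\leq C(\bx)-q(\bx)$ for every $C$. In the same way,
if $m_R(\bz)<0$, then either $C(\bz)-\underline Q(\bz)\geq0$ for every $C$,
or $\bz$ can be assigned to a point $\bx\in E$ such that
$C(\bz)-\underline Q(\bz)\geq C(\bx)-q(\bx)$ for every $C$.

Let $\alpha(\bx)$ be the sum of $m_R(\bz)$ over the points assigned to
$\bx$. Multiplying the inequalities by $m_R(\bz)$ and adding, we find that
the sum in \eqref{eq:separate} is at least
$\sum_{\bz}m_R(\bz)C(\bz)-L(R)>0$. Also,
$\|\alpha\|_1\leq\sum_{\bz}|m_R(\bz)|\leq2^k|R|$.
\end{proof}

\begin{theorem}[Large certificates]\label{thm:multiplicity}
There is an absolute constant $c>0$ such that, for every sufficiently large
$n$, there are compatible but infeasible exact data $q$ on a set
$E\subseteq[0,1]^2$ of at most $n$ points with the following properties:
\begin{enumerate}
\item The coordinates and the values are rational, with a common denominator
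of size $O(n^4)$.
\item Some copula attains all the values but one and misses that one by at
most $(\log n)^{-cn}$.
\item Every $\alpha\in\Z^E$ satisfying \eqref{eq:separate} has
$\|\alpha\|_\infty\geq(\log n)^{cn}$.
\item Every certificate $R$, made of arbitrary nondegenerate rectangles, has
$|R|\geq(\log n)^{cn}$. Every certificate in $\cR_E$ uses some cell at least
$(\log n)^{cn}$ times.
\end{enumerate}
In particular, $\mu_d(n)\geq(\log n)^{cn}$ for these $n$ and all $d\geq2$.
\end{theorem}

\begin{proof}
Let $(P,\cK)$ be the system of Proposition~\ref{prop:chain}. Choose a
solution $w$ and a point $p_0$ with $w(p_0)=\|w\|_\infty=1$. There is a
point $p_1$ for which $\varepsilon=w(p_1)$ satisfies
\[
 0<|\varepsilon|\leq b^{1-J}.
\]
Apply Lemma~\ref{lem:selection} to $Z=P$, the rectangles of $\cK$, and the
two degenerate rectangles $\{p_0\}$ and $\{p_1\}$. We obtain a generic
family of $s=O(rb^b)$ rectangles. Let $\Gamma$, $E$, $\delta$, and $\eta$ be
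associated with it as in Section~\ref{sec:boxes}.

For $v\in\R^P$, let $\Sigma v\in\R^s$ list the sums of $v$ over the
$|\cK|+2$ rectangles, followed by zeros. Let $\be_0,\be_1$ be the unit
vectors that correspond to $\{p_0\},\{p_1\}$, so that
$\Sigma w=\be_0+\varepsilon\be_1$. Put
\[
 \theta=\frac{\eta}{2|P|},\qquad
 \by=\theta(\Sigma\one+\be_0),\qquad
 \by'=\theta\,\Sigma(\one+w)=\by+\theta\varepsilon\be_1,
\]
and let $q=q^{\by}$. The vectors $\by$, $\by'$, and $2\by'$ have maximum
norm at most $\eta$, so Proposition~\ref{prop:transfer} applies to them.
Since $\one+w\geq0$, both $\by'$ and $2\by'$ belong to $\Gamma$. If $\by$
belonged to $\Gamma$, there would be $v$ with $\Sigma v=\be_0$. This $v$
would be a solution with $v(p_0)=1$ and $v(p_1)=0$, and no multiple of $w$
has this property. Hence $q$ is compatible and infeasible. It differs from
the feasible data $q^{\by'}$ at one point, by
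$\theta|\varepsilon|\leq b^{1-J}$.

On $[\frac13,\frac23]^2$ we have $C_*(\bu)=\frac12(u_1+u_2)-\frac14$. So the
coordinates of the points of $E$ and the values of $C_*$ on $E$ are integer
multiples of $\delta/4$. It follows that the integer
$1/\theta=576\,s(2s-1)^2|P|$ is a common denominator of the data.

Let $\alpha\in\Z^E$ satisfy \eqref{eq:separate}, and let $\beta\in\Z^s$ list
its values at the upper vertices of the rectangles. Taking $C=C_*$ gives
$-\beta\cdot\by>0$. Since $\by/\theta$ is integral,
$-\beta\cdot\by\geq\theta$. Taking for $C$ an interpolant of $q^{2\by'}$
gives
\[
 0<\beta\cdot(2\by'-\by)
  =\beta\cdot\by+2\theta\varepsilon\,\beta\cdot\be_1
  \leq\theta\bigl(2|\varepsilon|\,\|\alpha\|_\infty-1\bigr).
\]
Thus $\|\alpha\|_\infty>b^{J-1}/2$. By Lemma~\ref{lem:separate}, every
certificate has $|R|>b^{J-1}/8$. A certificate in $\cR_E$ therefore uses one
of the $(2s+1)^2$ cells more than $b^{J-1}/(8(2s+1)^2)$ times.

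It remains to choose the parameters. Both $|P|$ and $|E|=4s$ are at most
$c_0rb^b$ for an absolute constant $c_0$. Let $b$ be the largest integer
with $b^b\leq\sqrt n$, and let $r=\lfloor n/(c_0b^b)\rfloor$. For large $n$,
we have $b\geq\sqrt{\log n}$ and $J\geq n/(2ec_0)$. Assertions (1)--(4)
follow, and Lemma~\ref{lem:monotone} gives the last claim.
\end{proof}

The same data bound the certificates in the $k$-increasing criterion
\cite[Theorem~5.4]{OVZ}.

\begin{corollary}[The $k$-increasing criterion]\label{cor:k}
Let $2\leq k\leq d$, and place the data of Theorem~\ref{thm:multiplicity} at
the points $(\bx,1,\ldots,1)\in[0,1]^d$, $\bx\in E$. They are compatible,
but no $k$-increasing discrete quasi-copula on the generated grid
interpolates them. Every certificate $R$ made of boxes with $k$
nondegenerate sides has $|R|\geq2^{-k}(\log n)^{cn}$.
\end{corollary}

\begin{proof}
The compatibility conditions are unchanged. A $k$-increasing discrete
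quasi-copula is $2$-increasing \cite[Lemma~5.1]{OVZ}, so an interpolant
would restrict to a bivariate discrete copula interpolating $q$. For the
last assertion, apply Lemma~\ref{lem:separate}, specialize
\eqref{eq:separate} to the copulas $C(u_1,u_2)u_3\cdots u_d$, and use
Theorem~\ref{thm:multiplicity}(3).
\end{proof}

\section{Large test families in dimension at least three}\label{sec:tests}

By Proposition~\ref{prop:transfer}, it suffices to find a mass cone with
many facets. We first show that the cone of line sums of a suitable array
has many faces. A generic weight function turns these into many facets.
Computing that function takes a large number of boxes, so we use the third
coordinate to let many copies of the array share them.

\subsection{Faces of the cone of line sums}

For an integer $T\geq3$, put
\begin{equation}\label{eq:parameters}
 m=\lceil\log^2T\rceil,\qquad b=mT,\qquad N=b^m,\qquad P=[b]^m\times[T].
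\end{equation}
The array $P$ has $N$ lines of the form $\{x\}\times[T]$. Its other lines
have the form $\Lambda\times\{t\}$, where $\Lambda$ is a line of $[b]^m$,
and there are $mb^{m-1}T=N$ of them. For $p\in P$, let
$\ba_p\in\{0,1\}^{2N}$ indicate the lines through $p$.

We use two standard facts about a standard Gaussian vector $G$; see
\cite[Chapter~11]{ODonnell}. Let $\varphi(G)$ be square integrable, with
Hermite components $\varphi^{(i)}$ of degree $i$, and let $0\leq\rho\leq1$.
If $G'$ is a $\rho$-correlated copy of $G$, then
\begin{equation}\label{eq:hyper}
 \Ex\,\varphi(G)\varphi(G')
 =\sum_{i\geq0}\rho^i\|\varphi^{(i)}\|_2^2
 \leq\|\varphi\|_{1+\rho}^2.
\end{equation}
The inequality is Nelson's hypercontractivity theorem.

\begin{proposition}[Many faces]\label{prop:faces}
The cone generated by the vectors $\ba_p$, $p\in P$, has at least
$(c_1\log T)^{N/2}$ faces, where $c_1>0$ is an absolute constant.
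\end{proposition}

\begin{proof}
Attach independent standard Gaussian vectors $\xi_\Lambda\in\R^T$ to the
lines $\Lambda$ of $[b]^m$. Together they form a standard Gaussian vector
$\xi\in\R^N$. For $x\in[b]^m$, put
\[
 G_x=m^{-1/2}\sum_{\Lambda\ni x}\xi_\Lambda,
\]
and let $\chi(x)\in[T]$ be the index of the largest coordinate of $G_x$. We
discard the null event on which ties occur. Give the line
$\Lambda\times\{t\}$ the weight $-\xi_{\Lambda,t}$ and the line
$\{x\}\times[T]$ the weight $\sqrt m\max_tG_{x,t}$. The resulting functional
is nonnegative at every $\ba_{(x,t)}$ and vanishes exactly when $t=\chi(x)$.
Hence different colourings $\chi$ give different faces. We show that there
are many colourings by recovering $\xi$ approximately from $\chi$.

Let $G$ be a standard Gaussian vector in $\R^T$, and put
$\gamma=\Ex\max_tG_t$. It is well known that $\gamma=\Omega(\sqrt{\log T})$.
A bar will denote the mean of the $T$ coordinates of a vector. Let
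$\varphi_t(G)$ be the indicator of the event that $G_t$ is the largest
coordinate. By symmetry, $\Ex\varphi_t=1/T$ and $\Ex\varphi_tG_t=\gamma/T$.
Moreover, $\varphi_t(G)$ depends only on $G-\bar G\one$ and is therefore
independent of $\bar G$. So $\Ex\varphi_tG_j=-\gamma/(T(T-1))$ for
$j\neq t$, and
\begin{equation}\label{eq:hermite}
 \varphi_t(G)=\frac1T+\frac{\gamma}{T-1}\,(G_t-\bar G)+\psi_t(G),
\end{equation}
where $\psi_t$ is the sum of the Hermite components of degree at least two.

For distinct $x,x'$ on a line $\Lambda$, the vectors $G_x,G_{x'}$ are
$(1/m)$-correlated. Put $\rho=1/\log T$, so that $1/m\leq\rho^2\leq\rho<1$.
By \eqref{eq:hyper},
\[
 \Ex\,\psi_t(G_x)\psi_t(G_{x'})
 =\sum_{i\geq2}m^{-i}\|\varphi_t^{(i)}\|_2^2
 \leq(m\rho)^{-2}\,T^{-2/(1+\rho)}
 \leq\frac{T^{-2+2\rho}}{m}=\frac{e^2}{mT^2}.
\]
Also $\Ex\psi_t^2\leq1/T$. Hence
$\Psi_{\Lambda,t}=\sum_{x\in\Lambda}\psi_t(G_x)$ satisfies
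\begin{equation}\label{eq:remainder}
 \Ex\Psi_{\Lambda,t}^2\leq\frac bT+\frac{e^2b^2}{mT^2}=(1+e^2)m<9m.
\end{equation}

Exactly $b(m-1)$ other lines meet $\Lambda$, each in one point. Thus
\[
 \sum_{x\in\Lambda}G_x=\frac b{\sqrt m}\,(\xi_\Lambda+\zeta_\Lambda),
\]
where $\zeta_\Lambda$ has independent centred coordinates of variance
$(m-1)/b\leq1/T$. Define
\[
 \widehat\xi_{\Lambda,t}=\frac{\#\{x\in\Lambda:\chi(x)=t\}-m}{\beta},
 \qquad
 \beta=\frac{\gamma b}{(T-1)\sqrt m}\geq\gamma\sqrt m.
\]
The vector $\widehat\xi$ depends only on $\chi$. Summing \eqref{eq:hermite}
over $x\in\Lambda$ gives
\[
 \widehat\xi_{\Lambda,t}-\xi_{\Lambda,t}
 =-\bar\xi_\Lambda+(\zeta_{\Lambda,t}-\bar\zeta_\Lambda)
  +\Psi_{\Lambda,t}/\beta.
\]
By \eqref{eq:remainder}, the $L^2$-norm of this difference is at most
$\sigma=2/\sqrt T+3/\gamma=O(1/\sqrt{\log T})$.

By Markov's inequality, $\|\widehat\xi-\xi\|_2^2\leq2N\sigma^2$ with
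probability at least $\frac12$. A Euclidean ball of squared radius
$2N\sigma^2$ in $\R^N$ has volume at most $(4\pi e\sigma^2)^{N/2}$, and so
has Gaussian measure at most $(2e\sigma^2)^{N/2}$. Therefore $\widehat\xi$,
and hence $\chi$, takes at least $\frac12(2e\sigma^2)^{-N/2}$ values.
\end{proof}

\subsection{From faces to facets}

Let $S$ be the span of the vectors $\ba_p$, and put $\varrho=\dim S$. Then
$\varrho\leq2N<|P|$. The next lemma is the usual construction of a regular
triangulation, with a bound on the weights.

\begin{lemma}[Generic weights]\label{lem:weights}
There are integers $1\leq\omega_p\leq2^{|P|}$, $p\in P$, such that
\[
 D=\{\alpha\in S:\alpha\cdot\ba_p\leq\omega_p\text{ for all }p\in P\}
\]
has at least $(c_1\log T/16)^{N/2}$ vertices. At each vertex, the vectors
$\ba_p$ of the active inequalities form a basis of $S$.
\end{lemma}

\begin{proof}
Up to scaling, a linear dependence of minimal support among the $\ba_p$ is
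determined by its support, so there are fewer than $2^{|P|}$ of them. Each
is orthogonal to a uniformly random $\omega\in[2^{|P|}]^P$ with probability
at most $2^{-|P|}$. Choose $\omega$ orthogonal to none. A dependence among
the vectors active at a point of $D$ would be orthogonal to $\omega$. So the
active vectors are always independent, and at a vertex they form a basis.

The polyhedron $D$ is nonempty and pointed. Choose $\bv$ in the relative
interior of a face of the cone generated by the $\ba_p$. The function
$\alpha\mapsto\alpha\cdot\bv$ is bounded above on $D$ and attains its
maximum at a vertex. Hence $\bv$ is a combination, with positive
coefficients, of a subset of the $\varrho$ vectors active there. The chosen
face is the smallest face containing this subset. Each vertex therefore
accounts for at most $2^\varrho\leq4^N$ faces, and
Proposition~\ref{prop:faces} applies.
\end{proof}

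\begin{theorem}[Large test families]\label{thm:tests}
There is an absolute constant $c>0$ such that, for every sufficiently large
$n$ and every $d\geq3$, some set $E\subseteq[0,1]^d$ of at most $n$ points
has no test family with fewer than $(\log n)^{cn}$ members.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:monotone}, we may assume that $d=3$. Place the array $P$
of \eqref{eq:parameters} in the plane by Lemma~\ref{lem:lines}, and let
$\cK$ be the family of $2N$ rectangles that cut out its lines. Let $\omega$
be as in Lemma~\ref{lem:weights}. A new variable
\begin{equation}\label{eq:weighted}
 u_o=-\sum_{p\in P}\omega_pu_p
\end{equation}
can be computed from the $u_p$ with $O(|P|^2)$ copies, additions, and
negations, using the binary expansions of the $\omega_p$. Apply
Lemma~\ref{lem:join}, taking as the first system the set $P$ with no
rectangles. We obtain a planar system $(P_0,\cK_0)$ of size $O(|P|^2)$ that
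realizes \eqref{eq:weighted}. Its terminals are the points of
$P\subseteq P_0$ and one further point $o$.

For an integer $r\geq1$, put
\[
 Z=(P_0\times\{0\})\cup(P\times[r])\subseteq\R^3.
\]
The complement of $Z$ is the union of
\[
 \R^2\times(\R\setminus\{0,\ldots,r\}),\qquad
 (\R^2\setminus P)\times(0,\infty),\qquad
 (\R^2\setminus P_0)\times(-1,1),
\]
and hence of $r+O(|P|^2)$ open boxes. We use two kinds of boxes:
\begin{itemize}
\item \emph{constraint boxes} $K\times\{0\}$ for $K\in\cK_0$, and
$\{p\}\times[0,r]$ for $p\in P$;
\item \emph{output boxes} $K\times\{j\}$ for $K\in\cK$ and $j\in[r]$, and
$\{o\}\times\{0\}$.
\end{itemize}
Lemma~\ref{lem:selection} gives a generic family of at most $3Nr+O(|P|^2)$
boxes. Let $\Gamma$ be its mass cone and $E$ its vertex set. Since
$|P|\leq N^2$,
\begin{equation}\label{eq:count}
 |E|\leq24Nr+O(N^4).
\end{equation}

We pass from $\Gamma$ to a simpler cone in three steps, none of which
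increases the number of facets. First, the cone of box sums of the vectors
$w\in\R^Z_{\geq0}$ is a linear section of $\Gamma$. Second, allow $w$ to
take arbitrary real values on $P_0\times\{0\}$. This gives the tangent cone
at the image of the indicator function of $P_0\times\{0\}$, which is
described by a subset of the previous inequalities. Third, take the section
on which the sums over all constraint boxes vanish. There the values
$w(p,j)\geq0$, for $p\in P$ and $j\in[r]$, are arbitrary, and
\[
 w(p,0)=-\sum_{j=1}^rw(p,j),\qquad
 w(o,0)=\sum_{j=1}^r\sum_{p\in P}\omega_p\,w(p,j).
\]
In the coordinates $(\by_1,\ldots,\by_r,y_0)$ of the output boxes, the
resulting cone $\Gamma'\subseteq S^r\times\R$ is thus generated by the
vectors
\[
 (0,\ldots,0,\ba_p,0,\ldots,0,\omega_p),\qquad p\in P,
\]
with $\ba_p$ in any of the first $r$ positions.

Let $\alpha_1,\ldots,\alpha_r$ be vertices of $D$. The functional
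$y_0-\sum_j\alpha_j\cdot\by_j$ is nonnegative on $\Gamma'$. It vanishes on
exactly $r\varrho$ generators, and these are linearly independent. It is not
identically zero on $\Gamma'$, because $\varrho<|P|$. As
$\dim\Gamma'\leq r\varrho+1$, it defines a facet. The generators in this
facet determine $\alpha_1,\ldots,\alpha_r$. By Lemma~\ref{lem:weights} and
Proposition~\ref{prop:transfer}, every test family for $E$ therefore has at
least
\[
 (c_1\log T/16)^{Nr/2}
\]
members.

Choose $T$ maximal subject to $N\leq n^{1/5}$, and put
$r=\lfloor n/(48N)\rfloor$. For large $n$, we have $|E|\leq n$ by
\eqref{eq:count}, and $Nr\geq n/96$. Since $\log N=O(\log^3T)$, maximality
gives $\log T=\Omega((\log n)^{1/3})$. The theorem follows.
\end{proof}

\begin{remark}\label{rem:plane}
For $d=2$ we obtain only $\tau_2(n)\geq2^{\Omega(n)}$. Take
$Z=[r]\times[3]$, one rectangle containing $Z$, and the segments
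$\{i\}\times[1,2]$ and $\{i\}\times[2,3]$ for $i\in[r]$. Denote their masses
by $y_0$, $y_{i,1}$, and $y_{i,2}$. For every $\epsilon\in\{1,2\}^r$, the
inequality $y_0\geq\sum_iy_{i,\epsilon_i}$ is valid. It is tight on exactly
$2r$ of the $3r$ generators, and these are independent in $\R^{2r+1}$. This
gives $2^r$ facets. Lemma~\ref{lem:selection} and
Proposition~\ref{prop:transfer} then yield a set of $O(r)$ points whose test
families have at least $2^r$ members.
\end{remark}

\section{Conclusion and outlook}

In every fixed dimension $d\geq2$, the multiplicities needed to certify that
$n$ interpolation constraints are infeasible have $\Theta(n\log\log n)$
digits in the worst case. For fixed $d\geq3$, the logarithm of the smallest
number of combinations that must be tested has the same worst-case order. On
this scale, the subfamily of sign-polytope vertices in
Theorem~\ref{thm:upper} cannot be improved. These bounds concern
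certificates and test families fixed in advance. They do not conflict with
the fact that, for fixed $d$, a single rational instance can be decided in
polynomial time by linear programming.

Three questions remain open. For $d=2$, the number $\tau_2(n)$ lies between
$2^{\Omega(n)}$ and $(\log n)^{O(n)}$, and we do not know its order. The
constants in our lower bounds do not depend on $d$, whereas those in the
upper bounds do, so the true dependence on the dimension is undetermined.
Finally, for $k<d$ we have no upper bound matching Corollary~\ref{cor:k},
because the proof of Theorem~\ref{thm:upper} represents an interpolant by
nonnegative cell masses.

\begin{thebibliography}{99}

\bibitem{AlonVu}
N. Alon and V. H. V\~u,
\emph{Anti-Hadamard matrices, coin weighing, threshold gates, and
indecomposable hypergraphs},
J. Combin. Theory Ser. A \textbf{79} (1997), 133--160.

\bibitem{BaranyPor}
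I. B\'ar\'any and A. P\'or,
\emph{On $0$-$1$ polytopes with many facets},
Adv. Math. \textbf{161} (2001), 209--228.

\bibitem{CastilloFerroni}
F. Castillo and L. Ferroni,
\emph{Almost factorial many facets for $0/1$-polytopes},
arXiv:2608.27247 (2026).

\bibitem{Chazelle}
B. Chazelle,
\emph{Lower bounds for off-line range searching},
Discrete Comput. Geom. \textbf{17} (1997), 53--65.

\bibitem{DeBaets}
B. De Baets, H. De Meyer, J. Fern\'andez-S\'anchez, and M. \'Ubeda-Flores,
\emph{On the existence of a trivariate copula with given values of a
trivariate quasi-copula at several points},
Fuzzy Sets and Systems \textbf{228} (2013), 3--14.

\bibitem{DeLoeraOnn}
J. A. De Loera and S. Onn,
\emph{All linear and integer programs are slim $3$-way transportation
programs},
SIAM J. Optim. \textbf{17} (2006), 806--821.

\bibitem{Friedland}
O. Friedland,
\emph{A log-free lower bound for the number of facets of $0/1$-polytopes},
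arXiv:2608.17127 (2026).

\bibitem{ODonnell}
R. O'Donnell,
\emph{Analysis of Boolean Functions},
Cambridge University Press, 2014.

\bibitem{OS20}
M. Omladi\v{c} and N. Stopar,
\emph{Final solution to the problem of relating a true copula to an
imprecise copula},
Fuzzy Sets and Systems \textbf{393} (2020), 96--112.

\bibitem{OS22}
M. Omladi\v{c} and N. Stopar,
\emph{Multivariate imprecise Sklar type theorems},
Fuzzy Sets and Systems \textbf{428} (2022), 80--101.

\bibitem{OVZ}
M. Omladi\v{c}, M. Vuk, and A. Zalar,
\emph{A linear programming approach to finite copula interpolation},
arXiv preprint, November 2026.

\bibitem{Patrascu}
M. P\u{a}tra\c{s}cu,
\emph{Unifying the landscape of cell-probe lower bounds},
SIAM J. Comput. \textbf{40} (2011), 827--847.

\bibitem{Ziegler}
G. M. Ziegler,
\emph{Lectures on $0/1$-polytopes},
in: Polytopes---Combinatorics and Computation, DMV Sem. 29,
Birkh\"auser, Basel, 2000, 1--41.

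\end{thebibliography}

\end{document}
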